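# THE PRICE OF DETERMINISTIC PERTURBATIONS IN TWO-SIMULATION STOCHASTIC APPROXIMATION UNDER STATIONARY NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiong, Wang, and Fu (2002) showed that deterministic perturbations can reproduce the asymptotic covariance of random ones under martingale difference noise. We show that this does not extend to stationary ergodic noise for any bounded, normalized sequence, periodic or not, that meets their partial-sum condition. The setting is the two-simulation algorithm in $\mathbb R^p$, with gains $a/n$ and $c/n^\gamma$, on quadratic losses.

For every such sequence, some ergodic Gaussian noise destroys the limit law. When the Hessian is $\lambda I$, the scaled mean squared error can be made to deviate from that of Bernoulli perturbations by a relative amount of order $1/p$. Over a well-conditioned class of Hessians, its worst case is larger by a factor $1+\varepsilon$ independent of $p$. For ill-conditioned Hessians the factor can be of order $p$. One explicit sequence shows that these three orders are sharp when $p\ge4$ and $a$ is at least the reciprocal of the least eigenvalue. The main tool is a lower bound, of optimal order in $p$, on how far the partial sums of a vector power series must be from flat.

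## 1 INTRODUCTION

Simultaneous perturbation stochastic approximation (Spall 1992) estimates a gradient from two simulations placed along a random direction. The directions can also be cycled deterministically (Bhatnagar et al. 2003, Chandramouli et al. 2018, Prashanth et al. 2020). Xiong, Wang, and Fu (2002) analyzed a general form of this idea. Their convergence theorems, like those of Wang and Chong (1998), impose pathwise conditions on the noise. Their limit laws assume martingale differences, and under that assumption the rows of an orthogonal array give the same asymptotic covariance as Bernoulli directions. Random directions need no such assumption, because they decorrelate any noise that is independent of them (Polyak and Tsybakov 1990, Granichin 2002, Akhavan et al. 2024). This matters when successive observations come from one long simulation run. We ask whether a well-chosen deterministic sequence can match random directions for all stationary noise.

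Under stationary noise the error is governed by the partial sums of the power series whose coefficients are the directions. It is standard that a uniform bound on such polynomials controls weighted stationary sums (see Durand and Schneider 2002). For the Rudin–Shapiro signs, the squared modulus of the $n$th partial sum is at most $6n$, and 6 is best possible (Rudin 1959, Balister 2019). Matching random directions requires the constant 1. At selected lengths this is attainable, exactly by complementary sets (Golay 1961, Tseng and Liu 1972) and asymptotically by ultraflat polynomials (Kahane 1980). A recursive algorithm, however, uses every partial sum of one infinite sequence. The closest earlier result that we know is due to Erdélyi (2025), who proved that the partial sums of a scalar unimodular power series are not ultraflat. We prove a quantitative version, in the weaker $L^2$ norm and for arbitrary vector coefficients, and we show that its dependence on the dimension is optimal.

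Section 2 states this theorem and four consequences for the algorithm. Section 3 builds the matching sequence, and Section 4 lists what is left open. The proofs are collected in the Appendix.

## 2 LOWER BOUNDS UNDER STATIONARY NOISE

We write $|\cdot|$ for the Euclidean or Frobenius norm. The variable $z$ ranges over the unit circle. Means, measures of sets, and $\|\cdot\|_2$ refer to normalized arc length. Our main tool is the following theorem.

**Theorem 2.1:** Let $\{w_k\}$ be any sequence in $\mathbb C^p$, let $b>0$, and put
$$F_n(z)=n^{-b}\Big|\sum_{k=1}^n w_kz^k\Big|^2,\qquad \tau=\frac{b\min(1,2^{1-b})}{96}.\tag{1}$$
Then, for every real trigonometric polynomial $G$,
$$\liminf_{n\to\infty}\ \max_{n\le k\le 2n}\|F_k-G\|_2\ \ge\ \frac{\tau}{p}\,\|G\|_2 .$$

*Proof.* Given in the Appendix. □

The case $p=b=1$, $|w_k|=1$, $G=1$ contains Erdélyi's theorem. In that case $\|F_k-1\|_2^{-2}$ is the merit factor of the first $k$ terms. So for all large $n$, some prefix of length between $n$ and $2n$ has merit factor below $10^4$.

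The algorithm is the two-simulation recursion of Xiong, Wang, and Fu (2002), started from a fixed $\theta_1$:
$$\theta_{n+1}=\theta_n-a_n\frac{y_n^+-y_n^-}{2c_n}\,r_n,\qquad y_n^\pm=L(\theta_n\pm c_nd_n)+e_n^\pm .\tag{2}$$
The following conditions are in force from here on.

(A1) $a_n=a/n$ and $c_n=c/n^\gamma$, with $a,c>0$ and $0<\gamma<1/2$. We put $\beta=1-2\gamma$.

(A2) $L$ is quadratic with minimizer $\theta^*$ and Hessian $H\succeq\lambda I$, and $b:=2a\lambda-\beta>0$.

(A3) The noise $e_n=(e_n^+-e_n^-)/2$ satisfies $Ee_ke_l=\sigma^2\int z^{k-l}\,d\nu(z)$ for some $\sigma>0$ and some probability measure $\nu$ on the circle.

By *ergodic Gaussian noise* we mean a centered Gaussian sequence satisfying (A3) with $\nu$ atomless. Such a sequence is stationary and ergodic (Maruyama 1949).

A deterministic pair $\{r_n\},\{d_n\}$ in $\mathbb R^p$ is *admissible* if

(B1) both sequences are bounded, and so are the partial sums of $\{r_nd_n^T-I\}$;

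(B2) $n^{-1}\sum_{k\le n}|r_k|^2\to p$.

Condition (B1) is the relaxation of periodicity noted by Xiong, Wang, and Fu, with their constant $\rho$ absorbed into $a$. Condition (B2) holds for all $\pm1$ vectors. For a periodic pair it can be arranged by rescaling $r_n$, $d_n$ and $c$ without changing the algorithm.

We measure performance by $V_n$, and compare it with sums of the values $v(x)$, where
$$V_n=n^\beta E|\theta_{n+1}-\theta^*|^2,\qquad v(x)=\frac{a^2\sigma^2}{c^2(2ax-\beta)} .$$

**Lemma 2.2:**

(i) Let $r_n=d_n$ be independent uniform $\pm1$ vectors, independent of the noise. Then $V_n\to\sum_iv(\lambda_i)\le p\,v(\lambda)$ for every $\nu$, where the $\lambda_i$ are the eigenvalues of $H$.

(ii) For an admissible pair, $E|n^{\beta/2}(\theta_{n+1}-\theta^*)-Z_n|^2\to0$, where
$$Z_n=-\frac{a}{c\sqrt n}\sum_{k=1}^n(k/n)^{S}r_ke_k,\qquad S=aH-(1-\gamma)I .$$
Moreover,
$$E|Z_n|^2=p\,v(\lambda)\int J_n\,d\nu,\qquad J_n(z)=\frac b{pn}\Big|\sum_{k=1}^n(k/n)^Sr_kz^k\Big|^2 .\tag{3}$$

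*Proof.* Given in the Appendix. □

Part (i) is the benchmark. Each of the next four propositions holds for **every** admissible pair.

**Proposition 2.3 (failure of asymptotic normality):** For every $H$ there is an ergodic Gaussian noise under which $n^{\beta/2}(\theta_{n+1}-\theta^*)$ does not converge in distribution.

*Proof.* Given in the Appendix. □

Thus no admissible choice of directions extends Proposition 2.6 of Xiong, Wang, and Fu (2002) to ergodic noise. We next measure the loss.

**Proposition 2.4 (scalar Hessian):** Let $H=\lambda I$ and $R_n=V_n/(p\,v(\lambda))$.

(i) For some ergodic Gaussian noise, either $R_n$ is unbounded or $\limsup R_n-\liminf R_n\ge\tau/(2p)$. In particular, $\limsup|R_n-1|\ge\tau/(4p)$.

(ii) For some ergodic Gaussian noise, $\limsup R_n\ge1+\tau^2/(2p^2)$.

*Proof.* Given in the Appendix. □

These bounds vanish as $p$ grows. The loss persists in high dimension once the Hessian may vary.

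**Proposition 2.5 (dimension-free minimax gap):** There is $\varepsilon>0$, depending only on $b$, such that for some $H$ with $\lambda I\preceq H\preceq(\lambda+2/a)I$ and some ergodic Gaussian noise,
$$\limsup V_n\ge(1+\varepsilon)\,p\,v(\lambda).$$

*Proof.* Given in the Appendix. □

By Lemma 2.2, $p\,v(\lambda)$ is the worst limit for Bernoulli directions over this whole class of Hessians and noises. If $a\lambda\ge1$, the Hessians in the class have condition number at most 3.

**Proposition 2.6 (prescribed spectrum):** Given $\lambda=\lambda_1\le\dots\le\lambda_p$, there are a Hessian with these eigenvalues and an ergodic Gaussian noise such that $\limsup V_n\ge p\,v(\lambda)/3$.

*Proof.* Given in the Appendix. □

As $\lambda_2\to\infty$, the ratio of this bound to the Bernoulli limit tends to $p/3$.

**Remark:** The noise in these propositions depends on the sequence, and its spectral measure may be singular. We make no claim for one fixed mixing noise. However, $V_n$ depends on only finitely many autocovariances. By Fejér smoothing of $\nu$, its value at any given $n$ is approximated arbitrarily well by Gaussian moving averages of finite order.

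## 3 CONSTRUCTION OF NEARLY FLAT SEQUENCES

Let $p\ge4$. Choose a real $p\times p$ matrix $W$ with $WW^T=pI$ and no zero entry. A Hadamard matrix will do when one exists, and $\sqrt p\,(I-\frac2p\mathbf 1\mathbf 1^T)$ always does. Index its rows and columns from 0, and let $W_i\in\mathbb R^p$ be its $i$th row. The sequence is built in three steps.

1. Let $M=2^m$ be the largest power of two not exceeding $p$.
2. For an integer $q\ge0$ with binary digits $q_0,q_1,\dots$, put
$$s_q=(-1)^{\sum_tq_t(q_{t+1}+q_{t+m})}.$$
3. For $q\ge0$ and $0\le i<p$, with $j=q\bmod M$, put
$$r_{pq+i+1}=s_qW_{ij}W_i,\qquad d_{pq+i+1}=s_qW_{ij}^{-1}W_i .$$

Each cycle of $p$ steps has $\sum r_nd_n^T=pI$ and $\sum|r_n|^2=p^2$, so the pair is admissible. If $W$ is a Hadamard matrix, then $r_n=d_n$ is the usual cycle through its rows with some signs reversed.

For example, take $p=4$ and the rows $({+}{+}{+}{+})$, $({+}{-}{+}{-})$, $({+}{+}{-}{-})$, $({+}{-}{-}{+})$. Then $s_0,\dots,s_5$ are $+,+,+,-,+,-$, and the first six cycles multiply the four rows by
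$$({+}{+}{+}{+}),\ ({+}{-}{+}{-}),\ ({+}{+}{-}{-}),\ ({-}{+}{+}{-}),\ ({+}{+}{+}{+}),\ ({-}{+}{-}{+}).$$

Signs that count pairs of binary digits at a fixed distance were studied by Allouche and Liardet (1991). The doubling recursion behind them is that of Golay, Rudin and Shapiro. What we need is an estimate at all lengths whose relative error decreases with $p$.

**Theorem 3.1:** Let $P_n(z)=\sum_{k\le n}r_kz^k$. There is a constant $C_p$ such that, for $n\ge1$, $0\le l\le n$ and $|z|=1$,
$$|\langle P_l,P_n\rangle-pl|\le272\,n+C_p\sqrt n,\qquad |P_n-P_l|\le7\sqrt{p(n-l)}+C_p .\tag{4}$$

*Proof.* Given in the Appendix. □

Taking $l=n$ shows that $|P_n|^2/(pn)$ is uniformly within $272/p+o(1)$ of 1. The order $1/p$ in Theorem 2.1 is therefore optimal.

**Proposition 3.2 (matching upper bounds):** Let $p\ge4$ and $a\lambda\ge1$. For this sequence and every noise satisfying (A3):

(i) if $H=\lambda I$, then $\limsup|V_n/(p\,v(\lambda))-1|\le1088\,b/p$;

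(ii) for every $H\succeq\lambda I$, $\limsup V_n\le C\,p\,v(\lambda)$, where $C$ depends only on $\gamma$.

*Proof.* Given in the Appendix. □

Part (i) matches Proposition 2.4(i). Part (ii) matches Propositions 2.5 and 2.6 up to a constant factor.

## 4 CONCLUSION

For recursion (2) under (A1–3), every admissible deterministic sequence is strictly worse than Bernoulli directions in the worst case. Under the hypotheses of Proposition 3.2, the unavoidable discrepancy is a relative deviation of order $1/p$ for a scalar Hessian, a constant factor in the minimax sense, and a factor of order $p$ on the worst instance.

Some questions remain open. For a scalar Hessian we determined the order of the two-sided deviation, but placed the one-sided excess only between the orders $p^{-2}$ and $p^{-1}$. The constants are not optimized, and our $\varepsilon$ is very small. The upper bounds are proved for quadratic losses only. We have not treated the one-simulation form or iterate averaging.

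## APPENDIX

The first lemma says that the norms of all the partial sums determine the inner products between weighted sums. We then use the fact that a Gram matrix of vectors in $\mathbb C^p$ has rank at most $p$. That last step is in the spirit of Welch (1974) and of the ambiguity-function bounds of Price and Hofstetter (1965).

**Lemma A.1:** Take $w_k,b,F_n,G$ as in Theorem 2.1. Let $\Phi=(\phi_i):[0,1]\to\mathbb R^K$ be $\Lambda$-Lipschitz with $|\Phi|\le1$. Suppose that $\phi_i$ vanishes outside an interval $I_i\subset[t_0,1]$. Put
$$X_i=n^{-b/2}\sum_{k\le n}\phi_i(k/n)w_kz^k,\qquad \Gamma_n=(\langle X_i,X_j\rangle)_{ij},\qquad A=\int_0^1\Phi\Phi^T\,d(t^b).$$
Let $\delta_n$ be the maximum of $(k/n)^b\|F_k-G\|_2$ over $\max(1,\lfloor t_0n\rfloor)\le k\le n$. Then
$$\|\Gamma_n-GA\|_2\le(\kappa+o(1))\,\delta_n+o(1),\qquad \kappa^2=2\sum_i\big(|\phi_i(1)|+2\Lambda|I_i|\big)^2 .$$

*Proof.* Set $w_k=0$ for $k\le0$ and $\Phi(t)=\Phi(0)$ for $t<0$. For $h\ge0$, the coefficient of $z^h$ in $k^bF_k$ is
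$$C_k(h)=\sum_{l\le k}\langle w_l,w_{l-h}\rangle .$$
Write $C_k(h)=k^bg_h+D_k(h)$, where $g_h$ is the coefficient of $z^h$ in $G$. Then $D_0=0$, and Parseval's identity gives
$$\Big(\sum_{h\ge0}|D_k(h)|^2\Big)^{1/2}\le k^b\|F_k-G\|_2 .\tag{5}$$

Fix $i$ and let $\psi_k(h)=\phi_i(k/n)\,\Phi((k-h)/n)$. The coefficient of $z^h$ in the $i$th row of $\Gamma_n$ is $n^{-b}\sum_{k\le n}\psi_k(C_k-C_{k-1})$. Summation by parts rewrites this as
$$g_h\sum_{k\le n}\psi_k\frac{k^b-(k-1)^b}{n^b}\;+\;n^{-b}\Big(\psi_nD_n-\sum_{k<n}(\psi_{k+1}-\psi_k)D_k\Big).\tag{6}$$

1. The first term of (6) is nonzero for only finitely many $h$. For each of these it tends to $g_h$ times the $i$th row of $A$.
2. In the second term, $|\psi_n|\le|\phi_i(1)|$ and $|\psi_{k+1}-\psi_k|\le2\Lambda/n$. The difference vanishes outside a set of at most $n|I_i|+2$ indices $k\ge\lfloor t_0n\rfloor$, and this set does not depend on $h$. By (5) and Minkowski's inequality, the $\ell^2$ norm of the second term over $h\ge0$ is at most $(|\phi_i(1)|+2\Lambda|I_i|+4\Lambda/n)\,\delta_n$.

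Now square and sum over $i$. Since $\Gamma_n-GA$ is Hermitian, its coefficient at $-h$ is the adjoint of its coefficient at $h$. The negative indices therefore at most double the sum. □

### Proof of Theorem 2.1

Split $[1/2,1]$ into $K=2p$ equal intervals $I_i$, and let $\phi_i$ be the symmetric tent of height 1 on $I_i$. Then $|\Phi|\le1$, $\Phi(1)=0$ and $\Lambda|I_i|=2$, so $\kappa=8\sqrt p$.

The matrix $A$ is diagonal. Since $\int\phi_i^2\,dt=1/(12p)$ and $bt^{b-1}\ge96\tau$ on $[1/2,1]$, its diagonal entries are at least $8\tau/p$.

For each $z$, the matrix $\Gamma_n(z)$ has rank at most $p$, so its kernel contains $p$ orthonormal vectors. Applying $\Gamma_n(z)-G(z)A$ to them gives
$$|\Gamma_n(z)-G(z)A|\ge\sqrt p\cdot\frac{8\tau}p\,|G(z)| .$$
Lemma A.1 with $t_0=1/2$ now yields $\liminf\delta_n\ge\tau\|G\|_2/p$. Finally, $\delta_{2n}\le\max_{n\le k\le2n}\|F_k-G\|_2$. □

### Proof of Lemma 2.2

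We use the lemma of Chung (1954). If $t_n\ge0$, $\alpha>q>0$, $D\ge0$ and
$$t_{n+1}\le\Big(1-\frac{\alpha+o(1)}n\Big)t_n+\frac{D+o(1)}{n^{1+q}},$$
then $\limsup n^qt_n\le D/(\alpha-q)$. If the recursion holds with equality, then $n^qt_n\to D/(\alpha-q)$.

With $x_n=\theta_n-\theta^*$, recursion (2) reads
$$x_{n+1}=\Big(I-\frac anr_nd_n^TH\Big)x_n-\frac acn^{\gamma-1}r_ne_n .\tag{7}$$

(i) Let $\Sigma_n=Ex_nx_n^T$. The vector $r_n$ is independent of $(x_n,e_n)$, and the cross term arising from (7) is odd in $r_n$. Hence
$$\Sigma_{n+1}=\Sigma_n-\frac an(H\Sigma_n+\Sigma_nH)+O(n^{-2}\operatorname{tr}\Sigma_n)+\frac{a^2\sigma^2}{c^2}n^{-1-\beta}I .$$
Chung's lemma applied to the trace gives $\operatorname{tr}\Sigma_n=O(n^{-\beta})$. Applied next to the $i$th diagonal entry in an eigenbasis of $H$, it shows that $n^\beta$ times this entry tends to $v(\lambda_i)$.

(ii) Let $U_n=\sum_{k<n}(r_kd_k^T-I)$, which is bounded, and put $\tilde x_n=(I+\frac anU_nH)x_n$. Substituting $r_nd_n^T=I+U_{n+1}-U_n$ in (7) gives, for large $n$,
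$$\tilde x_{n+1}=\Big(I-\frac anH+O(n^{-2})\Big)\tilde x_n-\frac acn^{\gamma-1}\big(I+O(n^{-1})\big)r_ne_n ,$$
where the $O$ terms are deterministic matrices.

The vectors $\zeta_{n+1}=n^{-\beta/2}Z_n$ satisfy
$$\zeta_{n+1}=(1-1/n)^{aH}\zeta_n-\frac acn^{\gamma-1}r_ne_n .$$
By the triangle inequality their root mean square is $O(n^\gamma)$. Therefore $t_n=(E|\tilde x_n-\zeta_n|^2)^{1/2}$ obeys
$$t_{n+1}\le\big(1-a\lambda/n+O(n^{-2})\big)t_n+O(n^{\gamma-2}).$$
Choose $q$ with $\beta/2<q<\min(a\lambda,1-\gamma)$. Chung's lemma gives $t_n=o(n^{-q})$. Also, $x_n-\tilde x_n$ has root mean square $O(n^{\gamma-1})=o(n^{-\beta/2})$. This proves the approximation, and (3) follows from (A3). □

### From sets of frequencies to a single noise

Part (ii) of the next lemma is essentially due to Erdős, Kestelman, and Rogers (1963).

**Lemma A.2:**

(i) If continuous functions $f_n\ge0$ on the circle are not uniformly bounded, then $\int f_n\,d\nu$ is unbounded for some atomless probability measure $\nu$.

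(ii) If the measures of Borel sets $E_n$ do not tend to zero, then some atomless probability measure $\nu$ has $\nu(E_n)=1$ for infinitely many $n$.

*Proof.* (i) The uniform boundedness principle gives $g\in L^1$ with $\int f_ng$ unbounded. Take $\nu$ with density proportional to $|g|$.

(ii) Pass to a subsequence along which the indicators of $E_n$ converge weakly in $L^2$ to some $f\ne0$. Every subset of $\{f>0\}$ of positive measure then meets $E_n$ in positive measure for all large $n$ in the subsequence.

Start from one compact subset of $\{f>0\}$ of positive measure. Given $2^j$ disjoint such sets, choose a new index $n_j$ such that $E_{n_j}$ meets each of them in positive measure. Inside each intersection choose two disjoint compact sets of positive measure and diameter below $2^{-j}$. This defines a Cantor set contained in every $E_{n_j}$. Let $\nu$ be its coin-tossing measure. □

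All functions integrated against $\nu$ below are invariant under $z\mapsto\bar z$. We may therefore symmetrize $\nu$, after which it is the spectral measure of a real ergodic Gaussian noise.

**Lemma A.3:** In the setting of Theorem 2.1, suppose that $F_n\le B$ for all $n$, and that the means of $F_n$ have lower limit $\eta>0$. Then, for some atomless probability measure $\nu$,
$$\limsup\int F_n\,d\nu-\liminf\int F_n\,d\nu\ge\frac{\eta\tau}{2p}.$$

*Proof.* Put $\Delta=\eta\tau/p$. For each large $n$, Theorem 2.1 with $G=F_n$ gives $n'>n$ with $\|F_{n'}-F_n\|_2\ge0.9\Delta$. Hence $|F_{n'}-F_n|\ge\Delta/2$ on a set of measure at least $\Delta^2/(2B^2)$. On a subset $E_n$ of at least half that measure, $F_{n'}-F_n$ has constant sign. Apply Lemma A.2(ii). □

### Proof of Proposition 2.3

We may take $\lambda$ to be the least eigenvalue of $H$, with unit eigenvector $u$. Define $F_n$ by (1) for the scalar sequence $w_k=k^{(b-1)/2}u^Tr_k$. Then
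$$E(u^TZ_n)^2=(a\sigma/c)^2\int F_n\,d\nu .$$

By (B1), $\sum_{n/2<k\le n}(u^Tr_k)(u^Td_k)=n/2+O(1)$. Since $d_k$ is bounded, the Cauchy–Schwarz inequality shows that $\sum_{n/2<k\le n}(u^Tr_k)^2$ is at least a positive multiple of $n$ for large $n$. So the means of $F_n$ have a positive lower limit.

Lemma A.2(i) or Lemma A.3 now gives an ergodic Gaussian noise for which $E(u^TZ_n)^2$ has no finite limit. By Lemma 2.2, the same holds for the second moment of $n^{\beta/2}u^Tx_{n+1}$. This variable is Gaussian by (7), and Gaussian variables that converge in distribution have convergent second moments. □

### Proof of Proposition 2.4

In this proof and the next two, put
$$w_k=\sqrt{b/p}\;k^{(b-1)/2}r_k,\qquad X_j=n^{-b/2}\sum_{k\le n}(k/n)^jw_kz^k\quad(j=0,1,2).$$
Then $F_n=|X_0|^2$, and $J_n=F_n$ when $H=\lambda I$. By (B2) and summation by parts, the mean of $F_n$ tends to 1.

If the $F_n$ are not uniformly bounded, Lemmas A.2(i) and 2.2 give a noise with $R_n$ unbounded, which proves both parts. Assume therefore that $F_n\le B$. Part (i) follows from Lemma A.3 with $\eta=1$ and Lemma 2.2.

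For part (ii), let $\delta=\limsup\|F_n-1\|_2$. Since $F_n\ge0$, for every $\varepsilon>0$ we have
$$\|F_n-1\|_2^2=\int F_n(F_n-1)+o(1)\le\varepsilon+B^2\operatorname{meas}\{F_n>1+\varepsilon\}+o(1).$$
If $\delta^2>\varepsilon$, the measure on the right does not tend to zero. Lemmas A.2(ii) and 2.2 then give
$$\delta^2>\varepsilon\quad\Longrightarrow\quad\limsup R_n\ge1+\varepsilon\ \text{ for some ergodic Gaussian noise.}\tag{8}$$
Theorem 2.1 gives $\delta\ge\tau/p$, so we may take $\varepsilon=\tau^2/(2p^2)$. □

### Proof of Proposition 2.5

Let $A=(b/(b+i+j))_{0\le i,j\le2}$. This is the Gram matrix of $1,t,t^2$ for the measure $d(t^b)$, so its least eigenvalue $\mu$ lies in $(0,1]$. Put $\varepsilon=(\mu/500)^2$.

If the $F_n$ are not uniformly bounded, or if $\delta^2>\varepsilon$, then $H=\lambda I$ works by Lemma A.2(i) or by (8). Assume therefore that $\delta\le\mu/500$.

1. Apply Lemma A.1 with $G=1$, $t_0=0$ and $\Phi=(1,t,t^2)/\sqrt3$. Here $\Lambda=\sqrt{5/3}$, $\kappa<8$ and $\limsup\delta_n\le\delta$. After removing the factor $1/\sqrt3$, the Gram matrix $\Gamma_n$ of $X_0,X_1,X_2$ satisfies $\|\Gamma_n-A\|_2\le\mu/20$ for large $n$. By Chebyshev's inequality,
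$$|\Gamma_n(z)-A|\le\mu/10\tag{9}$$
on a set of measure at least $3/4$.

2. Fix $n$ and $z$ satisfying (9). Let $\Pi$ be the real orthogonal projection whose kernel is spanned by $\operatorname{Re}X_0$ and $\operatorname{Im}X_0$. Since $I-\Pi$ has rank at most 2, some unit vector $\xi\in\mathbb C^3$ has $(I-\Pi)\sum_j\xi_jX_j=0$. As $\Pi X_0=0$, the Cauchy–Schwarz inequality and (9) give
$$|\Pi X_1|^2+|\Pi X_2|^2\ge\Big|\sum_j\xi_jX_j\Big|^2\ge0.9\mu .$$
Also $|X_0|^2\ge1-0.1\mu$. Hence, for $j=1$ or $j=2$,
$$|(I-\Pi)X_0|^2+|\Pi X_j|^2\ge1+\mu/3 .\tag{10}$$

3. For any real orthogonal projection $\Pi$, the left side of (10) equals $J_n(z)$ for the Hessian $H=\lambda I+(j/a)\Pi$. Under (9) each $|X_j|^2$ is at most $1.1$, so this expression is $2.2$-Lipschitz in $\Pi$ for the operator norm. Replacing $\Pi$ by a nearest member of a fixed finite $\mu/30$-net of projections leaves it at least $1+\mu/4$.

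4. Only finitely many Hessians now occur. One of them therefore has $J_n\ge1+\mu/4$ on sets whose measures do not tend to zero.

Since $\mu/4\ge\varepsilon$, Lemmas A.2(ii) and 2.2 finish the proof. The size of the net depends on $p$, but it does not enter the bound. □

### Proof of Proposition 2.6

If $u$ is a real unit vector with $Hu=\lambda u$, then $J_n\ge|u^TX_0|^2$. For every $u$ there is such an $H$ with the prescribed spectrum, so it suffices to choose $u$.

If the $F_n$ are not uniformly bounded, then neither are the functions $|u^TX_0|^2$ for some coordinate vector $u$. Lemma A.2(i) then applies.

Otherwise, since the mean of $F_n$ tends to 1, the measures of the sets $\{F_n\ge0.9\}$ are bounded away from zero for large $n$. At a point of such a set, the direction $u$ of the longer of $\operatorname{Re}X_0$ and $\operatorname{Im}X_0$ satisfies $|u^TX_0|\ge|X_0|/\sqrt2$. Moving $u$ to a fixed finite $1/20$-net of the sphere leaves $|u^TX_0|^2\ge1/3$. One member of the net does this on sets whose measures do not tend to zero. Apply Lemmas A.2(ii) and 2.2. □

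### Proof of Theorem 3.1

Fix $z$ and put $x=z^p$. The vectors
$$u_j=p^{-1}\sum_{i<p}W_{ij}z^{i+1}W_i,\qquad0\le j<M,$$
are orthonormal, because the rows of $W$ and its columns are each orthogonal with squared length $p$. For an interval $I$ of nonnegative integers, let
$$T(I)=\sum_{k\in I}s_kx^ku_{k\bmod M}.$$
Then $P_{pn}=p\,T([0,n))$. The estimates in steps 1–3 hold for every $x$ of modulus 1.

**1. Dyadic blocks.** We have $s_{2q}=s_q$ and $s_{2q+1}=\chi(q)s_q$, where $\chi(q)=(-1)^{q_0+q_{m-1}}$. Since $m\ge2$, we also have $\chi(q+M/2)=-\chi(q)$. Call $[2^tq,2^t(q+1))$ the block of level $t$ and index $q$. By induction,
$$T\big([2^tq,2^t(q+1))\big)=s_qx^{2^tq}B_t(q),$$
where $B_t(q)$ depends only on $q\bmod M$ and is given by
$$B_0(q)=u_{q\bmod M},\qquad B_{t+1}(q)=B_t(2q)+\chi(q)x^{2^t}B_t(2q+1).$$
The indices $q$ and $q+M/2$ give the sum and the difference of the same two vectors. Hence $B_t(0),\dots,B_t(M-1)$ are orthogonal, with squared length $2^t$.

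Any interval $I$ is a disjoint union of blocks, with at most two of each level. Therefore
$$|T(I)|\le2\sum_{2^t\le|I|}2^{t/2}\le7\sqrt{|I|}.\tag{11}$$

**2. One residue class.** Let $Q$ be a power of two, $0\le q<Q$, $Q'\le Q$ and $|\zeta|=1$. Put
$$Y=\Big|\sum_{k<Q',\ k\equiv q\ (\mathrm{mod}\ M),\ k\ne q}s_k\zeta^k\Big| .$$
We claim that
$$Y\le\begin{cases}0,&Q\le M,\\ 6\sqrt{Q/M},&M<Q\le M^2,\\ 8\sqrt Q,&Q>M^2.\end{cases}\tag{12}$$
In the first case the sum is empty. In the other cases, dropping the restriction $k\ne q$ changes the sum by at most 1. The resulting sum is one coordinate of $T([0,Q'))$ at $x=\zeta$, so (11) gives the third case.

In the second case write $k=Mi+j$, where $j<M$ is fixed and $i<Q/M\le M$. The definition of $s_k$ gives
$$s_{Mi+j}=s_j(-1)^{\sum_ti_ti_{t+1}+\sum_t\epsilon_ti_t},$$
with $\epsilon_t$ depending only on $j$. The sum over a dyadic block of $2^t$ values of $i$ is thus a unimodular multiple of one of two numbers $f_t^+,f_t^-$, defined by
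$$f_0^\pm=1,\qquad f_{t+1}^\pm=f_t^+\pm(-1)^{\epsilon_t}\zeta^{M2^t}f_t^- .$$
The parallelogram law gives $|f_t^+|^2+|f_t^-|^2=2^{t+1}$. An initial segment of $\ell$ values of $i$ uses at most one block of each level, so its sum has modulus at most $5\sqrt\ell$. This proves (12).

**3. Inner products.** The defect
$$\Delta(I,I')=\langle T(I),T(I')\rangle-|I\cap I'|$$
is additive in each argument. Let $l\le n<N\le2n$, with $N$ a power of two. Split $[0,l)$ and $[0,n)$ into blocks of decreasing level according to the binary digits of $l$ and $n$.

Group the pairs of blocks by the smaller of their two levels. Each level $t$ then contributes at most two terms to $\Delta([0,l),[0,n))$. Each term pairs one block of level $t$ and index $q$ with an interval $[0,2^tQ')$, where $q<Q$ and $Q'\le Q$ for $Q=N/2^t$.

By step 1, such a term has modulus $2^tY$, with $\zeta=x^{2^t}$. The omitted index $k=q$ accounts exactly for the overlap. Summing (12) over powers of two $Q$ gives
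$$|\Delta([0,l),[0,n))|\le2N\Big(\sum_{Q\ge2M}\frac6{\sqrt{QM}}+\sum_{Q\ge2M^2}\frac8{\sqrt Q}\Big)\le\frac{68N}M\le\frac{272\,n}p .$$

This bound and (11) give (4), without the $C_p$ terms, when both indices are multiples of $p$. Rounding an index down to a multiple of $p$ changes $P_n$ by a vector bounded in terms of $p$ alone. Since $|P_n|=O(\sqrt n)$, the general case follows. □

### Proof of Proposition 3.2

Put $\rho=(b-1)/2=a\lambda-1+\gamma$, so that $\rho\ge\gamma$ and $S\succeq\rho I$. By Lemma 2.2 it suffices to estimate $J_n$ uniformly in $z$.

(i) The numbers $\pi_l=((l+1)/n)^\rho-(l/n)^\rho$, for $0\le l<n$, are nonnegative and sum to 1. Moreover,
$$\sum_{k\le n}(k/n)^\rho r_kz^k=\sum_l\pi_l(P_n-P_l).$$
By (4), $\langle P_n-P_l,P_n-P_{l'}\rangle$ differs from $p(n-\max(l,l'))$ by at most $1088n+O(\sqrt n)$. Also,
$$\sum_{l,l'}\pi_l\pi_{l'}\big(n-\max(l,l')\big)=\sum_{k\le n}(k/n)^{2\rho}=\frac nb+O(1).$$
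Hence $|J_n-1|\le1088\,b/p+o(1)$.

(ii) We have
$$\sum_{k\le n}(k/n)^Sr_kz^k=\int_0^\infty Se^{-tS}\big(P_n-P_{\lfloor ne^{-t}\rfloor}\big)\,dt .$$
By (4), the vector in parentheses has norm at most $7\sqrt{pnt}+O(1)$. The operator norm of $Se^{-tS}$ is integrable in $t$, and it is at most $t^{-1}e^{-t\rho/2}$. The integral therefore has norm at most $7\sqrt{2\pi pn/\rho}+O(1)$. It follows that
$$J_n\le98\pi\,b/\rho+o(1)\le98\pi(2+1/\gamma)+o(1).\qquad\square$$
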